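\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\DeclareMathOperator{\vc}{VCdim}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Can unlabeled data help when no estimable parameter does?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proofs that unlabeled data improves a learning rate usually estimate a parameter of the marginal distribution and then learn with the estimate. G\"opfert et al.\ asked whether this step can be avoided, and gave an example in which one natural parameter cannot be estimated. We rule out all parameters at once, with values in arbitrary pseudometric spaces. Under a cluster assumption in Hilbert space, the minimax risk with $\ell$ labeled and $u$ unlabeled examples is of order $1/\sqrt{\ell+u}$. Yet every learner that goes through a parameter, and tolerates three times the estimation error, stays at the supervised rate $1/\sqrt{\ell}$, however large $u$ is. In $\R^D$ such learners need $\Theta(D)$ unlabeled points. A similar separation holds for a class of two hypotheses. We also determine the limits of the phenomenon. The factor three cannot be lowered, there is no separation when the marginals have bounded densities, and for algorithms based on a similarity graph a separation exists if and only if the graph has infinite VC dimension.
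\end{abstract}

\section{Introduction}

This paper asks whether semi-supervised learning (SSL) can outperform supervised learning (SL) for a reason other than parameter estimation.

\citet{gopfert} observed that earlier demonstrations of rate improvements share a mechanism. The marginal has a relevant parameter, such as its support or its decision sets, which the learner can estimate to any precision and which makes the labels easier to predict. They asked whether an improvement is possible without this intermediate step. Their answer is a problem on two points (their Example~3) whose SL rate is $1/\sqrt{\ell}$ and whose risk with $u$ unlabeled points is at most $1/\sqrt{\ell+u}$. The Bayes classifier there is determined by which point is heavier, and this bit cannot be estimated uniformly. They leave a closer study of the distinction to future work.

That example excludes one parameter, but another one takes its place. The mass of the first point can be estimated to any precision, and a learner that knows it approximately has small excess risk. To show that an improvement does not come from parameter estimation, one must exclude \emph{every} parameter, including those designed for the problem and the sample size at hand.

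We formalize this with \emph{plug-in schemes}. A scheme estimates a parameter in a pseudometric space of its choice, from as many unlabeled points as it likes, and passes the estimate to a learner. The learner must work whenever the estimate is off by at most $c$ times the guaranteed precision. Our results are the following.

\begin{itemize}
\item \emph{Unlabeled data can help when no scheme does.} Under a cluster assumption in Hilbert space, the minimax risk is of order $1/\sqrt{\ell+u}$, while the best schemes with $c\ge3$ have the SL rate $1/\sqrt{\ell}$ (\cref{thm:cluster}). The lower bound extends to pre-training that retains a bounded amount of information or is replicable. A separation also holds with two hypotheses, one of which is the Bayes classifier (\cref{thm:two}).
\item \emph{The conditions cannot be relaxed.} Schemes match every SSL algorithm if $c<3$. They do so for all $c$ if the marginals have uniformly bounded densities (\cref{thm:positive}). In particular, no example on a finite domain can give a separation.
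\item \emph{For graph-based algorithms, VC dimension draws the line.} They can always be replaced by schemes if and only if the similarity graph has finite VC dimension (\cref{thm:vc}).
\end{itemize}

\Cref{sec:defs} contains the definitions and related work. \Cref{sec:suffice} treats the cases in which estimation suffices. \Cref{sec:examples} gives the two separating examples, and \cref{sec:vc} the characterization and the dependence on dimension. \Cref{sec:discussion} lists open questions. Full proofs are in the appendices.

\section{Semi-supervised and plug-in rates}\label{sec:defs}

\subsection{Notation}

We use the setting of \citet{gopfert}. A \emph{problem} is a pair $(\Hc,\Pn)$, where $\Hc$ is a class of classifiers $\X\to\{0,1\}$ and $\Pn$ is a set of admissible distributions on $\X\times\{0,1\}$. We write $\M=\{P_X:P\in\Pn\}$ for the admissible marginals, $R_P(f)=P(f(X)\ne Y)$ for the risk, and $R_{P,\Hc}=\inf_{h\in\Hc}R_P(h)$. A labeled sample is denoted by $S\sim P^\ell$, with $\ell\ge1$, and an independent unlabeled sample by $U\sim P_X^u$. Algorithms and estimators may be randomized, and classifiers need not lie in $\Hc$. As usual, we assume that the maps and suprema that occur are measurable.

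A \emph{similarity graph} $G$ is a reflexive symmetric relation $\sim$ on $\X$. Its neighborhoods are $N(x)=\{x':x'\sim x\}$, and $\vc(G)$ is the VC dimension of the family of neighborhoods. The words bipartite and independent disregard loops. On $\R^D$ and on Hilbert space we always take $x\sim x'$ to mean $\|x-x'\|<1$.

An algorithm is \emph{graph-based} if the label it assigns to a point $x$ depends only on its coins, the training labels, and which pairs among the $\ell+u$ training points and $x$ are equal or similar.

\subsection{Learning rates}

The minimax expected excess risk is
\[
L(\ell,u)=\inf_A\sup_{P\in\Pn}\E\big(R_P(A(S,U))-R_{P,\Hc}\big)_+ ,
\]
and we put $L(\ell,\infty)=\inf_uL(\ell,u)$. This is the limit of finite samples, and it can exceed the risk under exact knowledge of the marginal. Unlabeled data \emph{helps}, in the sense of \citet[Definition~3]{gopfert}, exactly when $L(\ell,\infty)/L(\ell,0)\to0$. Since labels can be discarded, $L(\ell+u,0)\le L(\ell,u)$. We write $\asymp$ for equality up to constant factors.

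\subsection{What it means to go through a parameter}

\begin{definition}[Plug-in scheme]\label{def:scheme}
A \emph{scheme} with $u$ unlabeled points and confidence $1-\delta$ consists of a pseudometric space $(\Theta,d)$, a parameter $T:\M\to\Theta$, an estimator $\hat T:\X^u\to\Theta$ with
\[
\Pr_{U\sim\mu^u}\big(d(\hat T(U),T(\mu))\le1\big)\ge1-\delta\qquad\text{for all }\mu\in\M,
\]
and a learner $B$ that maps a labeled sample and an estimate to a classifier. Its \emph{risk at tolerance} $c\ge1$ is the supremum of
\[
\E_{S\sim P^\ell}\big(R_P(B(S,\theta))-R_{P,\Hc}\big)_+
\]
over all $P\in\Pn$ and all possible outputs $\theta$ of $\hat T$ with $d(\theta,T(P_X))\le c$.
\end{definition}

Every part of a scheme may depend on the problem and on $\ell$. The space $\Theta$ need not be finite-dimensional or separable. It may consist of densities, supports, manifolds, operators or feature maps. Suppose that a parameter can be estimated uniformly to any precision and confidence, and that a learner works whenever the error is below some positive threshold. Rescaling $d$ then gives a scheme with the same guarantee for every $c$ and $\delta$.

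\begin{definition}[Parameter estimation helps]
Let $L_{c,\delta}(\ell)$ be the infimum of the risk at tolerance $c$ over all schemes with confidence $1-\delta$ and any finite $u$. Let $L_c(\ell)=\sup_{\delta>0}L_{c,\delta}(\ell)$. \emph{Parameter estimation helps at tolerance $c$} if $L_c(\ell)/L(\ell,0)\to0$.
\end{definition}

The quantity $L_c$ is non-decreasing in $c$. Running $B(S,\hat T(U))$ gives the first inequality below, and a constant parameter gives the second:
\begin{equation}\label{eq:sandwich}
L(\ell,\infty)\le L_c(\ell)\le L(\ell,0).
\end{equation}
All our lower bounds hold already at confidence $9/10$.

\subsection{Related work}

Analyses that pass through a feature of the marginal include those of mixtures \citep{castelli}, clusters and decision sets \citep{rigollet,singh}, and manifolds \citep{niyogi}. Later studies of rate changes, such as \citet{zhu} and \citet{tifrea}, work in parametric models.

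Apart from \citet{gopfert}, the closest work is that of \citet{hopkins-marginal}. For realizable learning over a family of marginals, they place learnability strictly between two notions of estimating the marginal on events defined by the hypothesis class. They therefore show that one particular estimation task is not necessary for learning. Our lower bounds concern rates, and they cover every parameter and every pseudometric. Lower bounds on the information that a learner must retain appear in \citet{bassily} and \citet{brown}. A scheme has no such limit.

Several ingredients are borrowed. Linking points through common neighbors goes back to \citet{jarvis}, and propagating labels in a bipartite graph to \citet{blum}. Glivenko--Cantelli properties of a similarity function underlie the consistency of spectral clustering \citep{luxburg}, and the positive half of \cref{thm:vc} is in that spirit. Handling all labelings of a sample at once is a device used by \citet{hopkins-realizable}. \Cref{thm:positive}(c) is a soft covering argument in the manner of \citet{wyner}. Our lower bounds use a randomized form of free amalgamation, a standard construction in model theory.

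\section{When does parameter estimation suffice?}\label{sec:suffice}

Call an algorithm \emph{two-stage} if it computes a summary $Z$ from $U$ and then a classifier from $(S,Z)$.

\begin{theorem}\label{thm:positive}
The following hold for every problem and every $\ell$.
\begin{enumerate}
\item[(a)] If $1\le c<3$, then $L_c(\ell)=L(\ell,\infty)$.
\item[(b)] If there are a probability measure $\nu$ and a constant $M$ with $\mu\le M\nu$ for all $\mu\in\M$, then $L_c(\ell)=L(\ell,\infty)$ for every $c$.
\item[(c)] If the mutual information between $U$ and the summary of a two-stage algorithm is bounded over $\M$, then the worst-case expected excess risk of that algorithm is at least $L_c(\ell)$ for every $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \cref{app:positive}. The estimate is a long list of independent unlabeled samples, and the learner runs a given SSL algorithm on a random entry of the list. Finitely many points have finitely many labelings, so one list serves all labeling functions simultaneously. What remains is to express the quality of a list by a pseudometric.
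\end{proof}

Part (a) explains the role of the tolerance. Every SSL algorithm can be described as estimation with respect to a loss that depends on the unknown marginal. For $c<3$, such a loss can always be disguised as a distance. Thus $c=3$ is the weakest requirement in \cref{def:scheme} that can exclude anything. Part (b) covers every finite domain, and it needs no smoothness of the densities. Part (c) covers summaries of any fixed number of bits, as well as summaries that satisfy pure differential privacy.

\section{Improvements without a parameter -- two examples}\label{sec:examples}

\subsection{A cluster assumption}

Our first example says that similar points have the same label, and that points with the same label usually have common neighbors.

\begin{example}\label{ex:cluster}
Fix a similarity graph and $\gamma>0$, and let $\Hc$ contain all classifiers. Put $\kappa(x,x')=1$ if $x\sim x'$, and $\kappa(x,x')=P_X(N(x)\cap N(x'))$ otherwise. A distribution $P$ is admissible if $Y$ is a function of $X$ and two independent examples satisfy
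\[
\Pr(X\sim X',\,Y\ne Y')=0,\qquad
\Pr\big(Y=Y',\,\kappa(X,X')\le t\big)\le t^\gamma\quad\text{for all }t>0.
\]
\end{example}

\begin{theorem}\label{thm:cluster}
In \cref{ex:cluster} the following hold, with positive constants that depend only on $\gamma$.
\begin{enumerate}
\item[(a)] On every graph, a graph-based algorithm has expected risk at most $C_\gamma(\ell+u)^{-\gamma}$.
\item[(b)] On $\R^D$, if $u\ge1$ and $D\ge50(\ell+u)$, then every scheme with $u$ unlabeled points and confidence $9/10$ has risk at least $c_\gamma\ell^{-\gamma}$ at tolerance $3$.
\item[(c)] On infinite-dimensional Hilbert space, and on every bipartite graph of infinite VC dimension,
\[
L(\ell,u)\asymp(\ell+u)^{-\gamma}\qquad\text{and}\qquad L_c(\ell)\asymp\ell^{-\gamma}\quad\text{for all }c\ge3.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $(X_1,Y_1)$ be the first labeled example and let $k=\ell+u-1$. We may assume $k\ge1$. Predict $Y_1$ at $x$ if $x\sim X_1$, or if one of the other $k$ training points is similar to both $x$ and $X_1$. Predict $1-Y_1$ otherwise. By the first condition, a test point whose label differs from $Y_1$ is almost surely classified correctly. By the second, the expected risk is at most
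\[
\E\big[\mathbf 1_{Y=Y_1}e^{-k\kappa(X,X_1)}\big]\le\int_0^\infty ke^{-kt}t^\gamma\,dt=\Gamma(1+\gamma)k^{-\gamma}.
\]

Parts (b) and (c) are proved in \cref{app:lower}. The idea is to hold each cluster together by \emph{connectors}, which are too rare to appear in $S$. Given a sample $U$ from such a marginal $\mu$, we construct a second marginal $\mu'$ for which $U$ is an equally typical sample. Let $U'$ be a fresh sample from $\mu'$. With good probability, each step of the chain
\[
T(\mu),\quad \hat T(U),\quad T(\mu'),\quad \hat T(U')
\]
has length at most one. The learner must then succeed on $\mu$ when it is given $\hat T(U')$. But the connectors in $U'$ can be made unrelated to most points of $\mu$.
\end{proof}

For $\gamma=1/2$, unlabeled data changes the rate from $1/\sqrt\ell$ to $1/\ell$ when $u=\ell^2$, and to an exponential rate when $u$ is exponential. These are the rate changes of \citet{gopfert}. Parameter estimation, however, gains at most a constant factor. The lower bound also extends beyond \cref{def:scheme}.

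\begin{proposition}\label{prop:variants}
In the setting of \cref{thm:cluster}(c), the lower bound $c_\gamma\ell^{-\gamma}$ holds, for every $u$, for
\begin{enumerate}
\item[(a)] two-stage algorithms with bounded mutual information;
\item[(b)] two-stage algorithms whose first stage is replicable \citep{impagliazzo}, meaning that for each $\mu\in\M$, two runs with shared coins on independent samples give the same summary with probability at least $7/10$;
\item[(c)] schemes, at tolerance $3$ and confidence $9/10$, whose parameter depends on the whole distribution $P$ and whose estimator receives $u$ \emph{labeled} examples independent of $S$.
\end{enumerate}
\end{proposition}

Part (a) follows from \cref{thm:positive}(c). The other parts are proved in \cref{app:lower}.

\subsection{Two hypotheses}

The class in \cref{ex:cluster} has infinite VC dimension. This is not the source of the separation.

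\begin{example}\label{ex:two}
Let $\mathrm{IP}_N$ be the bipartite graph whose left and right sides are copies of $\F_2^N$, with $v\sim w$ if $\langle v,w\rangle=1$. Let $\X$ be the disjoint union of all $\mathrm{IP}_N$ and one more point $x_0$. Let $\Hc$ consist of the two classifiers that equal $1$ off $x_0$. A distribution is admissible if, for some $\alpha\in(0,1/2]$ and $\sigma\in\{0,1\}$:
\begin{itemize}
\item the left vertices have total mass $1/2$, the right vertices have total mass $\alpha^2$, and $x_0$ has the rest;
\item each left vertex of the support is similar either to all right vertices of the support (type $1$) or to none (type $0$), and those of type $\sigma$ have total mass at least $1/8$;
\item $P(Y=\sigma\mid x_0)=1/2+\alpha$, left vertices of type $\sigma$ have fair coin flips as labels, and all other points have label $1$.
\end{itemize}
\end{example}

The domain is countable. With ties broken towards $1$, the Bayes classifier lies in $\Hc$.

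\begin{theorem}\label{thm:two}
In \cref{ex:two},
\[
L(\ell,u)\le\frac1{\sqrt{\ell+u}}+e^{-\ell/16}\qquad\text{and}\qquad L_3(\ell)\ge\frac1{600\sqrt\ell}.
\]
Hence the SL rate is $1/\sqrt\ell$, unlabeled data helps, and parameter estimation does not help at any tolerance $c\ge3$.
\end{theorem}

\begin{proof}
A left vertex seen with label $0$ has type $\sigma$, and any right vertex in the sample reveals this type. The wrong hypothesis has excess risk $2\alpha(1/2-\alpha^2)\in[\alpha/2,\alpha]$. So the expected excess risk is at most $\alpha(1-\alpha^2)^{\ell+u}+\alpha(15/16)^\ell$, which gives the upper bound. The lower bound is proved in \cref{app:lower}. The last sentence then follows from \eqref{eq:sandwich}.
\end{proof}

\section{A characterization for graph-based learning}\label{sec:vc}

Let $L^G(\ell,u)$ denote the minimax risk over algorithms based on the graph $G$.

\begin{theorem}\label{thm:vc}
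Let $G$ be any similarity graph.
\begin{enumerate}
\item[(a)] Suppose $\vc(G)\le d_0$, where $1\le d_0<\infty$. For every problem, all $\ell,u,c$ and all $\xi,\delta>0$, some scheme with confidence $1-\delta$ has risk at most $L^G(\ell,u)+\xi$ at tolerance $c$. It uses at most $Cd_0$ unlabeled points, where $C$ depends only on $\ell,u,c,\xi,\delta$.
\item[(b)] Suppose $\vc(G)=\infty$. Then there is a problem with
\[
L^G(\ell,u)\le u^{-1/2}+2e^{-\ell/128}\qquad\text{and}\qquad L_3(\ell)\asymp L(\ell,0)\asymp\ell^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Part (a) is proved in \cref{app:positive} and part (b) in \cref{app:lower}.

\subsection{How much unlabeled data does estimation need?}

Balls in $\R^D$ have VC dimension $D+1$, so in finite dimension schemes eventually catch up. The separation then appears in the amount of unlabeled data.

\begin{proposition}
Consider \cref{ex:cluster} on $\R^D$, and fix $\ell$ and $0<\varepsilon<c_\gamma\ell^{-\gamma}$. An SSL algorithm reaches expected risk $\varepsilon$ with $O(\varepsilon^{-1/\gamma})$ unlabeled points, for every $D$. The smallest number with which a scheme of confidence $9/10$ reaches risk $\varepsilon$ at tolerance $3$ is of order $D$ as $D\to\infty$.
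\end{proposition}

\begin{proof}
The first claim is \cref{thm:cluster}(a). Applying it with $\varepsilon/2$, and then \cref{thm:vc}(a) with $\xi=\varepsilon/2$, gives a scheme with $O(D)$ points. For large $D$, \cref{thm:cluster}(b) shows that more than $D/50-\ell$ points are needed.
\end{proof}

\section{Discussion}\label{sec:discussion}

Unlabeled data can improve a minimax rate without identifying any useful parameter of the marginal. In our examples, each large unlabeled sample contains connectors that solve the problem. Different samples contain different connectors, and no notion of distance can make all these solutions close while keeping the useless ones away.

Three questions remain. First, our hard instances in $\R^D$ have distances very close to the similarity threshold, and we have not determined the effect of a margin in Euclidean space. In general metric spaces a margin changes nothing, since any graph can be realized with distances $1/2$ and $1$. Second, a scheme fixes its parameter before it sees $S$. Parameters chosen afterwards would be closer to self-training. Third, we have not optimized how the amount of unlabeled data in \cref{thm:positive,thm:vc} depends on $\ell$.

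\appendix

\section{Turning algorithms into schemes}\label{app:positive}

Fix an algorithm $A$ for sample size $(\ell,u)$, with $u\ge1$ and worst-case expected excess risk $\rho$. Fix $\xi,\delta>0$. For \cref{thm:positive}(a,b) and \cref{thm:vc}(a), it suffices to construct a scheme with confidence $1-\delta$ and risk at most $\rho+3\xi$.

Choose a polynomial $\pi$ of degree $q\ge1$ with $|\pi(t)-t_+|\le\xi$ on $[-1,1]$. Write $\pi(r-b)=\sum_{j=0}^q\pi_j(b)r^j$ and $C_0=\max_{b\in[0,1]}\sum_j|\pi_j(b)|$.

For $z\in\X^{\ell+q}$, $y\in\{0,1\}^{\ell+q}$ and $1\le j\le q$, define $e_{z,y,j}(U)$ as follows. Train $A$ on $U$ and the first $\ell$ pairs $(z_i,y_i)$. Then $e_{z,y,j}(U)$ is the probability, over the coins of $A$, that the output misclassifies each of the next $j$ pairs. For every $P$ and every fixed $U$,
\[
\E_{(z,y)\sim P^{\ell+q}}\,e_{z,y,j}(U)=\E\big[R_P(A(S,U))^j\big].
\]
For probability measures $\theta,\theta'$ on $\X^u$, define the pseudometric
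\[
\Delta_z(\theta,\theta')=\max_{y,j}\Big|\int e_{z,y,j}\,d\theta-\int e_{z,y,j}\,d\theta'\Big|.
\]
Let $B(S,\theta)$ draw $U\sim\theta$ and return $A(S,U)$. Let $\mu=P_X$. Replacing the positive part by $\pi$, under both $\theta$ and $\mu^u$, and comparing moments gives
\begin{equation}\label{eq:transfer}
\E\big(R_P(B(S,\theta))-R_{P,\Hc}\big)_+\le\rho+2\xi+C_0\int\Delta_z(\theta,\mu^u)\,d\mu^{\ell+q}(z).
\end{equation}
The estimator splits $ku$ unlabeled points into $k$ samples and outputs their empirical measure $\theta_k$ on $\X^u$. Bounding the maximum by a sum, we get for every $z$ and $\mu$
\begin{equation}\label{eq:pointwise}
\E\,\Delta_z(\theta_k,\mu^u)\le q2^{\ell+q}/\sqrt k.
\end{equation}

\paragraph{Proof of \cref{thm:positive}(a).}
Let $\Theta$ be the disjoint union of $\M$ and the set of possible values of $\theta_k$, and let $T(\mu)=\mu$. Join $\mu$ to $\theta$ by an edge if the last term of \eqref{eq:transfer} is at most $\xi$. Let $d$ be the minimum of $3$ and the path distance. By \eqref{eq:pointwise} and Markov's inequality, the confidence is at least $1-\delta$ for large $k$. The graph is bipartite, so an estimate at distance less than $3$ from $\mu$ is adjacent to $\mu$. Now \eqref{eq:transfer} bounds the risk. \qed

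\paragraph{Proof of \cref{thm:positive}(b).}
Let $\Theta$ be the set of probability measures on $\X^u$, let $T(\mu)=\mu^u$, and put
\[
d(\theta,\theta')=\frac{cC_0M^{\ell+q}}{\xi}\int\Delta_z(\theta,\theta')\,d\nu^{\ell+q}(z).
\]
If $d(\theta,\mu^u)\le c$, the last term of \eqref{eq:transfer} is at most $\xi$. The confidence again follows from \eqref{eq:pointwise}. \qed

\paragraph{Proof of \cref{thm:vc}(a).}
Take $A$ graph-based. Use the same $\Theta$ and $T$, with $d=(cC_0/\xi)\sup_z\Delta_z$. The risk bound follows from \eqref{eq:transfer}.

For the confidence, fix samples $U_1,\dots,U_k$ with $k\ge d_0$. By Sauer's lemma, a point has at most $(ku+1)(eku/d_0)^{d_0}$ possible patterns of equalities and similarities with their $ku$ entries. The vector $(e_{z,y,j}(U_i))_{i\le k}$ is determined by these patterns for the entries of $z$, the pattern within $z$, and $(y,j)$. It therefore takes at most
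\[
N_k=C_1\big[(ku+1)(eku/d_0)^{d_0}\big]^{\ell+q}
\]
values, where $C_1$ depends only on $\ell$ and $q$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\sup_z\Delta_z(\theta_k,\mu^u)\le2\sqrt{2\log(2N_k)/k}.
\]
For $k=sd_0$, the right side tends to zero as $s\to\infty$, uniformly in $d_0$. Markov's inequality completes the proof. \qed

\paragraph{Proof of \cref{thm:positive}(c).}
Let $b$ bound the mutual information, in nats. Let $T(\mu)$ be the law of the summary $Z$, and let $d$ be $c/\xi$ times the total variation distance. Given $\theta$, the learner draws $Z\sim\theta$ and runs the second stage. At tolerance $c$ this adds at most $\xi$ to the risk.

The estimator averages the conditional laws of $Z$ given $k$ independent samples $U_i$. Let $r(U,z)$ be the density of the joint law of $(U,Z)$ with respect to the product of its marginals. Under that product, $\E[r\log r]\le b$. Since $r\log r\ge-1$, we have $\E[r\mathbf 1_{r>t}]\le(b+1)/\log t$ for $t>1$. Also $\E[r^2\mathbf 1_{r\le t}]\le t$. Splitting $r$ at $t$ gives
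\[
\E\Big\|\frac1k\sum_{i=1}^kr(U_i,\cdot)-1\Big\|_{L^1(T(\mu))}\le\frac{2(b+1)}{\log t}+\sqrt{\frac tk}.
\]
With $t=\sqrt k$, this tends to zero uniformly in $\mu$. \qed

\section{Gluing two marginals}\label{app:glue}

Fix $n,m\ge1$. The \emph{template} has vertex set $V\cup W$. The set $V$ consists of two \emph{hubs} $o_0,o_1$ and $n$ \emph{leaves} $v_1,\dots,v_n$. The set $W=W_0\cup W_1$ consists of \emph{connectors}, with $|W_0|=|W_1|=m$. The hub $o_b$ and the connectors in $W_b$ have class $b$. A vector $g\in\{0,1\}^n$ gives the leaf $v_i$ the class $g_i$. For $x\in V$ and $w\in W$, let $A_g(x,w)=1$ if they have the same class, and $A_g(x,w)=0$ otherwise.

An injective map $\phi:V\cup W\to\X$ \emph{realizes} $g$ if, for all $x\in V$ and $w\in W$, we have $\phi(x)\sim\phi(w)$ exactly when $A_g(x,w)=1$. It is \emph{clean} if in addition $\phi(V)$ is an independent set and no point of $\phi(W_0)$ is similar to a point of $\phi(W_1)$.

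\begin{definition}\label{def:glue}
For each $g$, let $\Pi_g$ be a distribution on realizations of $g$. The family $(\Pi_g)$ is \emph{$u$-gluable} if the following holds. For all sets $K,K'$ of at most $u$ template vertices, and all $g,g'$ that give the same classes on $K$, there is a coupling of $\phi\sim\Pi_g$ and $\phi'\sim\Pi_{g'}$ such that
\begin{enumerate}
\item[(i)] $\phi=\phi'$ on $K$;
\item[(ii)] if $K\cap K'\cap W=\emptyset$, the law of $(\phi|_V,\phi'|_{K'})$ depends only on $(K,K',g')$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:euclid}
If $u\ge1$ and $D\ge2n+8u+8$, then $\R^D$ carries a $u$-gluable family of clean realizations.
\end{lemma}

\begin{proof}
\emph{The family.} Draw $m$ independent uniform points from the set of unit vectors in $\R^{2u+1}$ with first coordinate $1/\sqrt2$. A proper linear subspace meets this set in a null set, so almost surely any $2u$ or fewer of the points are linearly independent. Fix such points, and place one copy of them in each summand of $F=\R^{2u+1}\oplus\R^{2u+1}$. This gives unit vectors $(t_w)_{w\in W}$ with three properties:
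\begin{itemize}
\item any $2u$ or fewer of them are linearly independent;
\item vectors of different classes are orthogonal;
\item there are linear functionals $\psi_0,\psi_1$ on $F$ with $\psi_b(t_w)=\mathbf 1_{w\in W_b}$.
\end{itemize}
For $x,x'\in V$ and $w,w'\in W$, define a symmetric matrix by
\[
\Gamma_g(x,x')=\mathbf 1_{x=x'},\qquad\Gamma_g(w,w')=\langle t_w,t_{w'}\rangle,\qquad\Gamma_g(x,w)=\epsilon A_g(x,w),
\]
where $\epsilon\in(0,1)$ is chosen below. We will see that maps $\phi$ into $\R^D$ with Gram matrix $\Gamma_g/2$ exist. Tuples with the same Gram matrix differ by an orthogonal transformation, so they carry a unique orthogonally invariant law. Let this law be $\Pi_g$. Since $\|\phi(s)-\phi(s')\|^2=1-\Gamma_g(s,s')$, each such $\phi$ is a clean realization of $g$.

\emph{The coupling.} Let $Q$ be the orthogonal projection of $F$ onto the span of $\{t_w:w\in K\cap W\}$, and let $F^*=F\oplus\ker Q$. Represent a connector $w$ by $(t_w,0)$ in a first copy and by $(Qt_w,\,t_w-Qt_w)$ in a second copy. Both representations preserve inner products, and they agree on $K$. Let $V^*$ consist of two copies of $V$ identified along $K\cap V$, with classes given by $g$ and $g'$ respectively.

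To each $x\in V^*$ of class $b$, attach the functional $\Psi_x(t,s)=\psi_b(t+s)$ on $F^*$. It equals $\mathbf 1_{w\in W_b}$ on both copies of $w$.

If $K\cap K'\cap W=\emptyset$, we make one change. In this case the vectors $t_w-Qt_w$ for $w\in K'\cap W$ are linearly independent, because $|K\cup K'|\le2u$. So there are linear functionals $\psi_b'$ on $\ker Q$ with $\psi'_b(t_w-Qt_w)=-\psi_b(Qt_w)$ for these $w$. For $x$ that belongs to the first copy only, use
\[
\Psi_x(t,s)=\psi_b(t)+\psi_b'(s)
\]
instead. This leaves the values on the first copy of $W$ unchanged. It makes $\Psi_x$ vanish on the second copy of $K'\cap W$.

On $\R^{V^*}\oplus F^*$, consider the symmetric bilinear form that is the standard inner product on each summand and pairs the basis vector of $x$ with $z\in F^*$ to give $\epsilon\Psi_x(z)$. It is positive definite for small $\epsilon$. There are finitely many tuples $(K,K',g,g')$, so one $\epsilon$ serves them all. The space has dimension at most $2(n+2)+2(4u+2)\le D$. Embed it isometrically in $\R^D$, scale by $1/\sqrt2$, and apply a Haar-distributed orthogonal matrix.

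The two copies give maps $\phi,\phi'$ that agree on $K$ and have Gram matrices $\Gamma_g/2$ and $\Gamma_{g'}/2$. Hence their laws are $\Pi_g$ and $\Pi_{g'}$. Now suppose $K\cap K'\cap W=\emptyset$, and consider the Gram matrix of $(\phi|_V,\phi'|_{K'})$. A vector $\phi(x)$ with $x\in V\setminus K$ is orthogonal to all the others. The remaining vectors all lie in the second copy. So this Gram matrix, and with it the law, depends only on $(K,K',g')$.
\end{proof}

\begin{lemma}\label{lem:graph}
For $N=2|V\cup W|$, the graph $\mathrm{IP}_N$ carries a family of realizations, with $V$ on the left and $W$ on the right, that is $u$-gluable for every $u$. Every graph $G$ of infinite VC dimension carries a $u$-gluable family in which $\phi(V)$ is a clique or an independent set. If $G$ is bipartite, the realizations can be taken clean.
\end{lemma}

\begin{proof}
For an $r\times s$ matrix $A$ over $\F_2$ with $r+s\le N$, let $\Omega_A$ be the set of pairs $(X,Y)$ of $N\times r$ and $N\times s$ matrices, each of full column rank, with $X^\top Y=A$. It is nonempty: stack $I_r$ above zeros to get $X$, and stack $A$, $I_s$ and zeros to get $Y$.

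The group $\mathrm{GL}_N(\F_2)$ acts on $\Omega_A$ by $(X,Y)\mapsto(RX,R^{-\top}Y)$. We claim that the action is transitive. Any pair can be moved to one with $X=\binom{I_r}{0}$. Then $Y=\binom AQ$, where $Q$ is injective on $\ker A$. The elements with
\[
R^{-\top}=\begin{pmatrix}I_r&0\\C&C'\end{pmatrix},\qquad C'\text{ invertible},
\]
fix $X$ and send $Q$ to $CA+C'Q$. Given another such matrix $Q'$, choose $C'$ with $C'Q=Q'$ on $\ker A$. Then $Q'-C'Q$ vanishes on $\ker A$, so it equals $CA$ for some $C$. This proves the claim.

Deleting columns of $X$ and $Y$ commutes with the action. It therefore maps the uniform law on $\Omega_A$ to the uniform law on $\Omega_{A'}$, where $A'$ is the corresponding submatrix.

Let $\Pi_g$ be uniform on $\Omega_{A_g}$, reading the columns as the images of the vertices. To couple, identify two copies of the template along $K$. Let $A^*$ equal $A_g$ on the first copy, $A_{g'}$ on the second, and zero elsewhere. Draw a uniform element of $\Omega_{A^*}$ and restrict it to the two copies. This gives the right marginal laws and property (i). If $K\cap K'\cap W=\emptyset$, the connectors in the second copy of $K'$ do not belong to the first copy. Their columns of $A^*$ then consist of entries of $A_{g'}$ and zeros, which gives (ii).

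Now let $\vc(G)=\infty$. By Ramsey's theorem, there are arbitrarily large shattered sets $Z$ that are cliques or independent sets. If $G$ is bipartite, take $Z$ within one side. Identify a subset $Z_0\subset Z$ with the left side of $\mathrm{IP}_N$, and fix two more points of $Z$. For each $w\in\F_2^N$, at least $2^{|Z|-|Z_0|-2}$ vertices are similar to both of these points and, within $Z_0$, to exactly those $v$ with $\langle v,w\rangle=1$. For large $Z$ we can choose one outside $Z_0$ to represent $w$. Different $w$ get different representatives, so the family transfers to $G$. If $G$ is bipartite, the representatives lie on the side opposite to $Z$, and the realizations are clean.
\end{proof}

Let $\lambda$ be a probability vector on the template that gives each connector mass at most $1/m$. We also allow $\lambda$ to charge one extra point $x_0$, which all realizations leave fixed. Write $\mu_\phi$ for the image of $\lambda$ under $\phi$.

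\begin{lemma}\label{lem:exchange}
Let $(\Pi_g)$ be $u$-gluable. Draw $g$ uniformly and $\phi\sim\Pi_g$, and suppose that $\mu_\phi\in\M$ with probability at least $1-\delta'$. Consider a scheme with $u$ unlabeled points and confidence $1-\delta$. Jointly with $(g,\phi)$, one can construct an output $\theta^*$ of $\hat T$, a set $K$ of at most $u$ template vertices, and an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-u^2/m$, such that:
\begin{enumerate}
\item[(a)] With probability at least $1-3(\delta+\delta')$, we have $\mu_\phi\in\M$ and $d(\theta^*,T(\mu_\phi))\le3$.
\item[(b)] On $\mathcal E$, conditionally on $(\theta^*,K,\phi|_V)$, the classes of the leaves outside $K$ are independent fair bits.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $I,I'\sim\lambda^u$ and a uniform $g$, all independently. Let $K,K'$ be the sets of template vertices that occur in $I,I'$. Let $g'$ agree with $g$ on the leaves in $K$ and consist of fresh fair bits elsewhere. Draw $(\phi,\phi')$ from the coupling in \cref{def:glue}, and set
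\[
U=\phi(I)=\phi'(I),\qquad U'=\phi'(I'),\qquad\theta^*=\hat T(U').
\]
Given $(I,I')$, both $g$ and $g'$ are uniform. Hence $(g,\phi)$ and $(g',\phi')$ each have the law in the statement, and each is independent of $(I,I')$. It follows that $U$ is an i.i.d.\ sample of $\mu_\phi$ given $(g,\phi)$, and that $U,U'$ are independent i.i.d.\ samples of $\mu_{\phi'}$ given $(g',\phi')$. So each of
\[
d(T(\mu_\phi),\hat T(U)),\qquad d(\hat T(U),T(\mu_{\phi'})),\qquad d(T(\mu_{\phi'}),\hat T(U'))
\]
is defined and at most $1$ with probability at least $1-\delta-\delta'$. The triangle inequality gives (a).

Let $\mathcal E=\{K\cap K'\cap W=\emptyset\}$. An entry of $I$ and an entry of $I'$ are the same connector with probability at most $1/m$, so $\Pr(\mathcal E)\ge1-u^2/m$. Given $(I,I',g')$, the entries of $g$ outside $K$ are independent fair bits. On $\mathcal E$, property (ii) says that they are conditionally independent of $(\phi|_V,U')$. The coins of the estimator are independent of everything else. This gives (b).
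\end{proof}

\section{Lower bounds}\label{app:lower}

\subsection{The cluster assumption}

For $0<p\le p_0:=2^{-\gamma}/20$, put $a=(p/2)^\gamma/8$. Let $\lambda$ spread mass $p$ uniformly over the connectors and mass $a$ uniformly over the leaves. Each hub gets half of the rest, which is at least $3/8$. For a realization $\phi$ of $g$, let $P_{g,\phi}$ have marginal $\mu_\phi$ and label each point by its class.

If $\phi$ is clean, then $P_{g,\phi}$ is admissible in \cref{ex:cluster}. Indeed, similar points of the support have the same class. Pairs of the same class that are not similar are of two kinds:
\begin{itemize}
\item Two distinct points of $\phi(V)$. At least one is a leaf, so these pairs have probability at most $2a$. They have $\kappa=p/2$.
\item Two connectors. These pairs have probability at most $p^2$. They share a hub, so $\kappa\ge3/8$.
\end{itemize}
The tail condition follows from $2a\le(p/2)^\gamma/4$ and $p^2\le(3/8)^\gamma/4$.

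\begin{lemma}\label{lem:bound}
Let $u\ge1$, $n=20(\ell+u)$, $m=20u^2$ and $p=p_0/\ell$. Suppose that $\Hc$ contains all classifiers and that $\Pn$ contains the distributions $P_{g,\phi}$ of a $u$-gluable family. Then every scheme with $u$ unlabeled points and confidence $9/10$ has risk at least $a/8$ at tolerance $3$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the risk of the scheme, and apply \cref{lem:exchange} with $\delta'=0$. Generate $S$ from an independent tuple $I''\sim\lambda^\ell$. Let $\mathrm{err}(\theta)\in[0,a]$ be the expected mass of the leaves that $B(S,\theta)$ misclassifies, given $(g,\phi)$. Since $R_{P,\Hc}=0$, part (a) of the lemma gives
\begin{equation}\label{eq:upper}
\E\,\mathrm{err}(\theta^*)\le\varepsilon+\tfrac3{10}a.
\end{equation}
Choose a leaf $v_i$ uniformly and independently. Consider the event that $\mathcal E$ holds, $I''$ contains no connector, and $v_i$ occurs neither in $K$ nor in $I''$. Its probability is at least
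\[
1-\frac{u^2}m-\ell p-\frac{\ell+u}n\ge\frac{17}{20}.
\]
On this event, $S$ is determined by $\phi|_V$, $I''$ and the classes of leaves other than $v_i$. By part (b) of the lemma, $g_i$ is then a fair bit given $(S,\theta^*,\phi(v_i))$. So the learner errs at $\phi(v_i)$ with conditional probability $1/2$, and $\E\,\mathrm{err}(\theta^*)\ge\frac{17}{40}a$. Together with \eqref{eq:upper}, this gives $\varepsilon\ge a/8$.
\end{proof}

\paragraph{Proof of \cref{thm:cluster}(b,c).}
In \cref{lem:bound} we have $a/8=c_\gamma\ell^{-\gamma}$ with $c_\gamma=(p_0/2)^\gamma/64$. Also $2n+8u+8\le50(\ell+u)$. So (b) follows from \cref{lem:euclid}.

In the setting of (c), \cref{lem:euclid} or \cref{lem:graph} supplies a clean gluable family for every $u$. Hence $L_3(\ell)\ge c_\gamma\ell^{-\gamma}$. By \eqref{eq:sandwich},
\[
L(\ell,u)\ge L(\ell+u,0)\ge L_3(\ell+u)\ge c_\gamma(\ell+u)^{-\gamma}.
\]
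The upper bounds follow from part (a) and \eqref{eq:sandwich}. \qed

\paragraph{Proof of \cref{prop:variants}(b,c).}
For (b), run the first stage with shared coins on the samples $U,U'$ from the proof of \cref{lem:exchange}. Call the summaries $\theta$ and $\theta^*$. Both samples come from $\mu_{\phi'}$, so $\theta=\theta^*$ with probability at least $7/10$. Since $U$ is also a sample of $\mu_\phi$, the quantity $\E\,\mathrm{err}(\theta)$ is at most the worst-case expected risk $\varepsilon$ of the algorithm. This gives \eqref{eq:upper}, and the rest of the proof of \cref{lem:bound} is unchanged.

For (c), label $U$ and $U'$ by their classes. The labels of $U$ are the same under $g$ and $g'$, and those of $U'$ are determined by $(I',g')$. So both parts of \cref{lem:exchange} hold with $T(P_{g,\phi})$ in place of $T(\mu_\phi)$, and \cref{lem:bound} follows as before. \qed

\subsection{Graphs of infinite VC dimension}

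\paragraph{Proof of \cref{thm:vc}(b).}
Take $\gamma=1/2$, and let $\Hc$ contain all classifiers. Let $\Pn$ consist of the distributions $P_{g,\phi}$ for all $n,m,g$, all $p\le p_0$, and all realizations in which $\phi(V)$ is a clique or an independent set. \Cref{lem:graph,lem:bound} give $L_3(\ell)\ge c_{1/2}\ell^{-1/2}$.

For the upper bound, estimate the hub of class $b$ by the most frequent point with label $b$. Each hub has mass at least $3/8$, and the points that are not hubs have total mass at most $1/4$. By Hoeffding's inequality, both estimates are correct except with probability $2e^{-\ell/128}$.

A leaf is similar to both hubs or to neither. So a support point other than a hub is a connector of class $b$ exactly when it is similar to hub $b$ and not to the other hub. This classifies hubs and connectors. Give any other point the label $1$ exactly when it is similar to a connector of class $1$ in $U$. The algorithm is graph-based, and its expected risk is at most
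\[
2e^{-\ell/128}+a(1-p/2)^u\le2e^{-\ell/128}+u^{-1/2}.
\]
Finally, $L(2\ell,0)\le L(\ell,\ell)$ and monotonicity in $\ell$ give $L(\ell,0)=O(\ell^{-1/2})$. \qed

\subsection{Two hypotheses}

\paragraph{Proof of the lower bound in \cref{thm:two}.}
Consider a scheme with $u$ unlabeled points, confidence $9/10$ and risk $\varepsilon$ at tolerance $3$. Put $\alpha=1/(40\sqrt\ell)$. Let $\lambda$ spread mass $1/2$ uniformly over the leaves and mass $\alpha^2$ uniformly over $W_1$, and give the rest to $x_0$. Use the family in $\mathrm{IP}_N$ from \cref{lem:graph}, so that the leaf $v_i$ has type $g_i$. Draw an independent fair bit $\sigma$, and generate labels as in \cref{ex:two}.

Call $g$ balanced if each value occurs at least $n/4$ times. The distribution is then admissible for both values of $\sigma$. Choose $n$ and $m$ so large that $g$ is unbalanced with probability at most $\delta'=1/400$ and that $u^2/m+\ell u/n\le1/100$. By \cref{lem:exchange}(a), with probability at least $1-3/10-4\delta'=0.69$, the vector $g$ is balanced and $d(\theta^*,T(\mu_\phi))\le3$.

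The Bayes classifier lies in $\Hc$, so any classifier that does not predict $\sigma$ at $x_0$ has excess risk at least $\alpha/2$. Therefore
\begin{equation}\label{eq:two}
\Pr\big(B(S,\theta^*)(x_0)\ne\sigma\big)\le2\varepsilon/\alpha+0.31.
\end{equation}

Generate $S$ from an independent tuple $I''\sim\lambda^\ell$. With probability at least $1-1/100-\ell\alpha^2\ge0.98$, the event $\mathcal E$ holds and $I''$ contains neither a connector nor a leaf from $K$. Condition on this event and on $(\theta^*,K,\phi|_V,I'')$. The bit $\sigma$ is still fair. By \cref{lem:exchange}(b), the indicators $\mathbf 1_{g_i=\sigma}$ of the sampled leaves are independent of $\sigma$, and hence so are their labels.

Only the labels at $x_0$ carry information about $\sigma$. They are at most $\ell$ coin flips with mean $1/2\pm\alpha$. The Kullback--Leibler divergence between the two laws is at most $16\ell\alpha^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{8\ell\alpha^2}<0.08$. So the left side of \eqref{eq:two} is at least $0.98\cdot0.46>0.45$. We conclude that $\varepsilon\ge0.07\alpha\ge1/(600\sqrt\ell)$. \qed

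\end{document}
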